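# A Linearization Barrier for Prediction from Overlapping Nonlinear Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many outcomes an efficient predictor needs when each task is a known degree-$k$ polynomial of one hidden state with $D$ coordinates, and the task mechanism is arbitrary. For a binary state, $O(D)$ outcomes suffice statistically. The degree-$k$ kernel uses $O(D^k)$. For every $k\ge2$, we prove that the kernel exponent is optimal among all polynomial-time predictors, even with noiseless outcomes. The theorem assumes that random products of $2k$ secret elements of the group $A_5$ are pseudorandom below the birthday threshold. A sparse learning-with-errors conjecture gives the same exponent for rounded outcomes. The standard sparse noisy-parity conjecture gives exponent $4/3$ for quadratics. Earlier reductions reach exponent $k/2$, which leaves no gap for quadratics. Our hard tasks have $O(\log D)$ monomials, and the bounds extend to ridge-regret audits and to polynomial networks with $O(\log D)$ neurons. We also prove unconditionally that the group products pass three standard classes of tests.

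## 1 Introduction

Many audits of a table can depend on the same missing values. If $D$ values are missing, about $D$ audit outcomes should predict most further audits. Using those outcomes requires reasoning about a system of nonlinear equations.

Li (2026) avoids that system. Each known operator is projected onto degree-two polynomials, and kernel regression is applied to the lifted coefficients. For quadratic tasks, this treats the $\Theta(D^2)$ products of hidden values as separate unknowns. The accompanying calibration guarantee holds for every fixed state and every exchangeable task mechanism. We ask whether an efficient predictor can use the small dimension of the state at the same level of generality.

Existing algorithms suggest that it can. Semidefinite programming solves many random quadratic systems from $\widetilde O(D)$ equations (Barak et al., 2019). For order-$k$ tensor completion, algorithms and hardness reductions meet near $D^{k/2}$ observations (Barak and Moitra, 2016).

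We show, conditionally, that neither saving survives arbitrary task mechanisms.

- We give a reduction that turns hidden polynomial zeros into hidden, exactly prescribed outcomes. It preserves degree and costs a logarithmic factor in dimension.
- We derive the tight lower bound $D^{k-\varepsilon}$ from either of two pseudorandomness conjectures. We derive a superlinear bound for quadratics from sparse noisy parity.
- We transfer these bounds to ridge regret, narrow polynomial networks, and calibrated endpoints.

The two conjectures behind the tight exponent are less studied than sparse noisy parity. We do not obtain the tight exponent from sparse noisy parity alone.

## 2 Polynomial task observations

An instance consists of a hidden state $v\in\mathbb R^D$ and a distribution $\pi$ on operators. Draw $H_1,\ldots,H_n,H_*$ independently from $\pi$. The predictor receives these operators and the outcomes $Y_i=H_i(v)$. It returns an estimate $\widehat Y$ of $Y_*=H_*(v)$ and need not produce a state. As in distribution-free learning, the pair $(v,\pi)$ is arbitrary.

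Operators have rational coefficients and, unless stated otherwise, fixed degree at most $k$. *Efficient* means computable by randomized circuits of polynomial size.

Let $\mu,\mu_*,\mathbf K,\mathbf k_*$ be the operator means and covariances under a nondegenerate Gaussian working law. The kernel predictor is
$$
\widehat Y=\mu_*+\mathbf k_*^\top\mathbf K^{+}(Y-\mu).\tag{1}
$$
For quadratics, this is the zero-ridge limit of the rule in Li (2026). The following bounds are standard.

**Proposition 2.1 (Statistical and kernel baselines).** Put $p=\binom{D+k}{k}$.

1. If $v\in\{0,1\}^D$, prediction from any consistent binary state errs with probability at most $(D+1)/n$.
2. For every real state, rule (1) errs with probability at most $p/(n+1)$.
3. An efficient rule attains the second bound for ratios $P/S$ of polynomials of degree at most $k$ with $S(v)\ne0$.

A class of tasks is **unpredictable from $n(D)$ outcomes** if some distribution on its instances has all outcomes in $\{0,1\}$ and forces
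$$
\Pr\{\widehat Y=Y_*\}\le\tfrac12+o(1)
$$
for every efficient predictor.

## 3 From hidden zeros to hidden outcomes

Consider an identity $AB=c$ in a finite group, where $A$ and $B$ each depend on $k$ secret symbols. Computing $c$ from indicators of those symbols takes degree $2k$. The equivalent identity $A=cB^{-1}$ has degree $k$. This gives a degree-$k$ polynomial that vanishes at the secret. Altering $c$ switches its value on.

The switched value has a sign that depends on the secret. Reporting it as an outcome would leak that secret. Our reduction removes the sign.

Let $N$ be a size parameter. Two ensembles are *indistinguishable* if every efficient test has advantage $o(1/\log N)$.

**Definition 3.1 (Switch).** Let $d$ and $m\to\infty$ be polynomially bounded in $N$. A switch is an efficiently samplable secret $u\in\{0,1\}^d$ together with polynomial pairs $(F_i^0,F_i^1)_{i\le m}$. Each polynomial has degree at most $k$, a bounded number of monomials, and bounded integer coefficients. We require three properties.

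- **(S1)** $F_i^0(u)=0$.
- **(S2)** $F_i^1(u)\in\{-1,0,1\}$. The two signs are equally likely, and zero has probability at most $m^{-2/R}$ for a constant integer $R$.
- **(S3)** The list of pairs is indistinguishable from an efficiently samplable *null list*, whose law is invariant under swapping the members of any pair.

**Algorithm 1 (Encoding by doubling).** The input is $y\in\{0,1\}^m$. Put $L=\lceil2\log_2m\rceil$.

1. Set $H_i=0$ and $\rho_i=y_i$ for every $i$.
2. For $\ell=0,\ldots,L-1$, repeat the following $R$ times.
   - Draw an independent switch, with secret $u$, on a new block of variables.
   - For every $i$, put $z_i=\mathbf 1\{\rho_i=2^\ell\}$.
   - Add $2^\ell F_i^{z_i}$ to $H_i$, and subtract $2^\ell F_i^{z_i}(u)$ from $\rho_i$.
3. Return the operators $H_i$ and the concatenation $v$ of all secrets.

A positive sign clears the residual $\rho_i$. A negative sign doubles it. Once the residual is zero, every later term vanishes at the state. Each switch hides whether it was used.

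**Theorem 3.2 (Exact encoding).** Let $y$ be uniform. Algorithm 1 returns a binary state of dimension $O(d\log m)$. Each operator has degree at most $k$, $O(\log m)$ monomials, and integer coefficients of size $O(m^2)$. Moreover:

1. With probability at least $1-3/m$, we have $H_i(v)=y_i$ for all $i$.
2. There is a list $H'$ independent of $y$ such that efficient tests distinguish $(H,y)$ from $(H',y)$ with advantage $o(1)$.

Consequently, these tasks are unpredictable from any $n=o(m)$ outcomes.

Appendix B gives the proof.

## 4 Sample lower bounds

In each conjecture below, $x_1,\ldots,x_N$ are independent uniform secret symbols. A sample consists of a uniform ordered tuple $(j_1,\ldots,j_K)$ of distinct indices and a value $c$. Samples are *pseudorandom* if they are indistinguishable from samples with independent uniform values. Each conjecture is asserted for every fixed $\varepsilon>0$.

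**Group products, $\mathrm G(K)$.** The symbols lie in $A_5$ and $c=x_{j_1}\cdots x_{j_K}$. Then $N^{K/2-\varepsilon}$ samples are pseudorandom.

**Sparse equations with small errors, $\mathrm W(K)$.** For every constant $C$, there are a polynomially bounded modulus $Q\ge N^C$ and an efficiently samplable integer noise law on $[-QN^{-C},QN^{-C}]$ with the following property. For symbols in $\mathbb Z_Q$ and $c=x_{j_1}+\cdots+x_{j_K}+e$, with independent errors $e$, $N^{K/2-\varepsilon}$ samples are pseudorandom.

**Sparse noisy parity, LPN.** The symbols are bits and $c=x_{j_1}\oplus x_{j_2}\oplus x_{j_3}\oplus e$. The errors are independent and equal one with probability $N^{-1/3}$. Then $N^{4/3-\varepsilon}$ samples are pseudorandom.

Barak et al. (2018) proposed the generator in $\mathrm G(3)$ over any nonabelian simple group. Conjecture $\mathrm G(K)$ is its direct extension to larger arity. Conjecture $\mathrm W(K)$ is a unit-coefficient variant of sparse learning with errors (Jain, Lin and Saha, 2024). The LPN parameters lie in the usual conjectured hard range (Alekhnovich, 2003; Applebaum et al., 2010; Ragavan et al., 2024).

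**Theorem 4.1 (Linearization barrier).** Fix $k\ge2$ and $\varepsilon>0$.

1. Under $\mathrm G(2k)$, degree-$k$ tasks are unpredictable from $D^{k-\varepsilon}$ exact outcomes. Under $\mathrm G(2k-1)$, they are unpredictable from $D^{k-1/2-\varepsilon}$ exact outcomes.
2. Fix an integer $b\ge1$ and round all outcomes to multiples of $D^{-b}$. Under $\mathrm W(2k)$, degree-$k$ tasks are unpredictable from $D^{k-\varepsilon}$ outcomes.
3. Under LPN, quadratic tasks are unpredictable from $D^{4/3-\varepsilon}$ exact outcomes.

Every task has $O(\log D)$ monomials and polynomially bounded coefficients. In parts 1 and 3, the state is binary and the coefficients are integers. In part 2, the state lies in $[-1,1]^D$.

Under $\mathrm G(2k)$, part 1 and Proposition 2.1 show that the efficient sample exponent is exactly $k$, although linearly many outcomes suffice statistically. The published candidate $\mathrm G(3)$ already gives exponent $3/2$ for quadratics. Part 2 is also tight. For bounded outcomes, the linear regression rule of Forster and Warmuth (2002) has excess squared loss $O(p/n)$ under every design.

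### 4.1 Unconditional properties of the group products

The usual evidence for a local generator is bounded independence, resistance to linear tests, and absence of low-degree relations (Mossel et al., 2006; Applebaum and Lovett, 2018). The group products have all three throughout the conjectured range.

**Theorem 4.2 (Three classes of tests).** Fix $K\ge3$ and $0<\varepsilon<1$. Let $m\le N^{K/2-\varepsilon}$ and $t=\lfloor N^{\varepsilon/K}\rfloor$. With probability $1-o(1)$, the tuples satisfy parts 1 and 2.

1. Any $t$ of the values $c_i$ are independent and uniform.
2. Fix $M\ge2$ and put $\omega=e^{2\pi\mathrm i/M}$. For all functions $\lambda_i:A_5\to\mathbb Z_M$, the expectation of $\omega^{\sum_i\lambda_i(c_i)}$ is within $e^{-\Omega_{K,M}(t)}$ of its value for independent uniform inputs.
3. Over any field, let $\phi$ be a sum of functions on $A_5^K$, each depending on fewer than $K/2$ coordinates. If $\phi$ vanishes on one fiber $\{g_1\cdots g_K=c\}$, then $\phi=0$.

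The functions in part 2 may depend on all tuples. That part therefore includes linear dependencies found by Gaussian elimination modulo $M$. Appendix D gives the proof.

## 5 Regret audits, narrow networks, and calibrated endpoints

For a design $X$, response $y$, and candidate $\beta$, ridge regret is
$$
J(\beta)-\min_\theta J(\theta),\qquad J(\theta)=\|X\theta-y\|^2+\|\theta\|^2.
$$
An audit selects rows of one shared hidden column. It supplies its own observed columns, responses, and fully observed anchor rows.

**Corollary 5.1 (Ridge regret).** Consider audits of $\beta=0$. An efficient rule predicts regret exactly with probability $1-O(D^2/n)$. Under $\mathrm G(4)$, there is a distribution on instances for which every efficient rule using $D^{2-\varepsilon}$ outcomes succeeds with probability at most $1/2+o(1)$. This holds for audits of $O(\log D)$ rows, and it persists when an additive error $D^{-C}$ is allowed, for a suitable constant $C$.

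The small number of monomials also gives a lower bound for feature learning.

**Corollary 5.2 (Narrow polynomial networks).** Under $\mathrm G(2k)$, the networks
$$
\xi\mapsto\frac1{2^kk!}\sum_{a=1}^{w}\pm\langle W_a,\xi\rangle^k,
\qquad W_a\in\{-1,0,1\}^D,\quad w=O(\log D),
$$
are unpredictable from $D^{k-\varepsilon}$ noiseless examples.

This class has $2^{O(D\log D)}$ members, so $O(D\log D)$ examples suffice statistically. Polynomial regression uses $O(D^k)$. Under the conjecture, no efficient training method improves that exponent for all input distributions. Under LPN, the lower bounds of Corollary 5.1 and of Corollary 5.2 with $k=2$ hold with exponent $4/3$.

**Corollary 5.3 (Calibrated loss).** On an unpredictable family, every efficient upper endpoint has $.95$-pinball loss at least $.025-o(1)$. Every efficient point prediction has squared loss at least $1/4-o(1)$.

The outcome budget here includes source, selection, and calibration tasks. The constants $1$ and $1/2$ attain these losses without data.

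## 6 States drawn from the working law

Our hard mechanisms depend on the state. Their outcomes are also polynomially smaller than their coefficients. For contrast, constant relative accuracy is cheap when the state follows the Gaussian working law independently of the mechanism.

Write a square-integrable operator as
$$
H(v)=\mu+a^\top v+\tfrac12(v^\top Bv-\operatorname{tr}B)+r(v),
\qquad
T=\tfrac12\begin{pmatrix}0&a^\top\\a&B\end{pmatrix},
$$
where the degree-two projection is known and $\|a\|^2+\|B\|_F^2/2\le1$.

**Proposition 6.1 (Independent Gaussian state).** Fix any mechanism for which $\mathbb E_\pi T^2$ is known. Let $n\ge D\log D$ and $v\sim\mathcal N(0,I)$. With probability at least $1-\delta$ over $v$, a semidefinite program attains
$$
\mathbb E\bigl[|\widehat Y-Y_*|\bigm|v\bigr]
\le\mathbb E_\pi|r(v)|+O\Bigl(\delta^{-1}\sqrt{D\log D/n}\Bigr).
$$

The experiments of Li (2026) select rows independently of their hidden values. Theorem 4.1 makes no hardness claim about those instances.

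## 7 Related work

The closest result is by Hsieh and Kothari (2022). They identify exponent $k$ for refuting dense Gaussian polynomial systems and prove a low-degree lower bound. Postulating that their planted and null systems are indistinguishable would directly give hardness of prediction for dense tasks. We obtain the exponent by reduction from local generators, with $O(\log D)$ monomials per task. That sparsity is what yields narrow networks and small audits. To our knowledge, Theorem 4.1(3) is the first superlinear lower bound for noiseless real quadratic prediction from a standard cryptographic assumption.

Daniely et al. (2013) derive sample–computation trade-offs from random constraints, and we use their finite-pool argument. Barak and Moitra (2016) and Foster and Risteski (2019) give such reductions for noisy tensor completion. Bresler and Harbuzova (2026) relate noisy parity to tensor PCA. These results concern the square-root threshold. Barak et al. (2018) attack sparse degree-$k$ generators near $D^{\lceil k/2\rceil}$ outputs when the outputs vary on the scale of the coefficients. Our operators lie outside that condition. Livni et al. (2014) study linearization and norm-bounded training for polynomial networks.

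Three cryptographic ideas inform the reduction. Boyle et al. (2019) lift two modular shares to integer shares. Jain, Lin and Sahai (2021) store corrections for sparse noise in a secret seed, and Ragavan et al. (2024) develop this approach for sparse noisy parity. The proof of Theorem 4.2 uses the Cauchy–Schwarz method of Babai et al. (1992). Proposition 6.1 adapts the weighted trace-norm argument of Foygel et al. (2011).

## 8 Conclusion

Under the stated conjectures, lifting polynomial observations to a linear problem has the best sample exponent available to an efficient distribution-free predictor. The obstruction already appears with binary states, exact outcomes, and tasks that read logarithmically many coordinates. Two questions remain open. One is whether sparse noisy parity implies the full exponent. The other is whether the barrier persists for tasks that read a bounded number of real coordinates.

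## AI Disclosure Statement

An AI system produced this paper. Its proofs have not been formally verified, and it reports no experiments.

## A Proof of the baseline bounds

A binary state with error above $s$ is consistent with probability at most $e^{-sn}$. The expected error of a consistent state is therefore at most
$$
\int_0^\infty\min\{1,2^De^{-sn}\}\,ds\le(D+1)/n.
$$

Among $n+1$ vectors in dimension $p$, at most $p$ lie outside the span of the others. By exchangeability, with probability at least $1-p/(n+1)$ there is a polynomial identity
$$
H_*-\mu_*=\sum_i\gamma_i(H_i-\mu_i).
$$
On this event, $\mathbf k_*=\mathbf K\gamma$. If $\mathbf K\gamma'=0$, then $\sum_i\gamma_i'(H_i-\mu_i)$ is the zero polynomial. Hence $Y-\mu$ lies in the range of $\mathbf K$. Rule (1) returns $\mu_*+\gamma^\top(Y-\mu)=Y_*$.

For ratios, solve a linear system to find $y$ such that $P_*-yS_*$ lies in the span of the polynomials $P_i-Y_iS_i$. Evaluation at $v$ shows that any such $y$ equals $Y_*$. The same exchangeability argument bounds the probability that none exists. ∎

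## B Proof of exact encoding

The degree and size bounds follow directly from Algorithm 1.

### B.1 Correctness

At every step, $\rho_i$ equals $y_i$ minus the value of the terms already added. By (S1), the residual changes at weight $2^\ell$ only while $\rho_i=2^\ell$. By (S2), it then stays fixed, becomes zero, or becomes $2^{\ell+1}$. The last two outcomes are equally likely, given the past.

Thus the residual enters weight $2^\ell$ with value $2^\ell$ with probability at most $2^{-\ell}$. It stays fixed through all $R$ repetitions with conditional probability at most $m^{-2}$. A nonzero final residual requires either such a stall or $L$ doublings. Its probability is at most
$$
2^{-L}+m^{-2}\sum_{\ell\ge0}2^{-\ell}\le3m^{-2}.
$$
A union bound over $i$ proves part 1.

### B.2 Hiding

Number the switches $1,\ldots,LR$. In hybrid $h$, run the first $h$ switches as in Algorithm 1. For every later switch, draw a null list and add the first member of each pair with its usual weight. Output $(H,y)$. Hybrid $LR$ is the real experiment. In hybrid $0$, the operators are independent of $y$.

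To compare hybrids $h$ and $h-1$, take a challenge list of pairs. Sample $y$ and the first $h-1$ switches, including their secrets. These determine the bits $z_i$ used at switch $h$. Add member $z_i$ of challenge pair $i$, with its weight, and finish with null lists. This simulation never needs the secret of switch $h$.

A real challenge produces hybrid $h$. For a null challenge, $z$ is independent of the list. Swap invariance shows that the selected members have the law of the first members, for every $z$. A null challenge therefore produces hybrid $h-1$.

For each $N$, choose the adjacent hybrids with the largest advantage. By (S3), this advantage is $o(1/\log N)$. There are $O(\log N)$ steps, which proves part 2.

### B.3 Prediction

Given a predictor, define a test on $(H,y)$ as follows. Draw $n+1$ independent uniform indices in $[m]$. Use the first $n$ pairs $(H_i,y_i)$ as source data. Accept if the prediction at the last index is correct.

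When $H$ is independent of $y$, the last label is a fresh fair bit unless its index was already drawn. The acceptance probability is then at most $1/2+n/m$. By part 2, it is at most $1/2+o(1)$ in the real experiment.

Condition on the event in part 1, and let $\pi$ be uniform on the operator list. This changes probabilities by $o(1)$. The test is now exactly the prediction experiment for $(v,\pi)$, and all outcomes are binary. ∎

## C Proof of the sample lower bounds

We may assume $\varepsilon<1/3$. Each construction uses $\Theta(N\log N)$ coordinates. Given $D$, choose $N=\Theta(D/\log D)$ and pad the state with zeros. For the claimed exponent $\gamma$, put $m=\lfloor N^{\gamma-\varepsilon/2}\rfloor$. Then $D^{\gamma-\varepsilon}=o(m)$.

### C.1 Group products

Let $K\in\{2k-1,2k\}$. Fix an element $\iota\in A_5$ of order two. Choose $f:A_5\to\{0,1\}$ with $f(\iota g)=1-f(g)$.

The secret consists of the $60N$ indicators $u_{j,g}=\mathbf 1\{x_j=g\}$. A function $\psi$ of $a$ secret symbols is represented by the polynomial
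$$
\sum_{g_1,\ldots,g_a}\psi(g_1,\ldots,g_a)\,u_{j_1,g_1}\cdots u_{j_a,g_a}.
$$
For a sample, let $A$ be the product of its first $k$ symbols and $B$ the product of the others. Using this representation, define
$$
F^z=f(A)-f(\iota^zcB^{-1}),\qquad z\in\{0,1\}.
$$
This polynomial has degree at most $k$ and at most $2\cdot60^k$ monomials. Its coefficients depend only on $z$ and the public sample.

At the true secret, $cB^{-1}=A$. Hence
$$
F^z(u)=z\,(2f(A)-1).
$$
Since $A$ is uniform, (S1) and (S2) hold with $R=1$. Replacing $c$ by $\iota c$ swaps the pair and preserves the uniform law. Thus $\mathrm G(K)$ gives (S3). Theorem 3.2 proves part 1.

### C.2 Sparse equations with small errors

Here we use a continuous form of doubling. At each level $\ell=0,\ldots,L-1$, draw a fresh secret and $m$ samples of arity $2k$. Add the cosine and sine of every angle $2\pi x_j/Q$ to the state.

Fix a task with uniform label $y$, and set $\rho_0=y$. We maintain $0\le\rho_\ell\le2^\ell$. For its sample at level $\ell$, let $\alpha$ and $\beta$ be the sums of the first and last $k$ angles. Put
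$$
\sigma=2\arcsin(\rho_\ell/2^{\ell+1}),\qquad
\widetilde c=c+\lfloor Q\sigma/2\pi\rceil\pmod Q.
$$
Add to the task the term
$$
2^\ell\bigl[\cos\alpha-\cos(2\pi\widetilde c/Q-\beta)\bigr].
$$
The angle-addition formulas make this a degree-$k$ polynomial with boundedly many monomials. Its value at the state is
$$
2^\ell[\cos\alpha-\cos(\alpha+\sigma)]+O(2^\ell N^{-C})
=\rho_\ell\sin(\alpha+\sigma/2)+O(2^\ell N^{-C}).
$$

Choose a rational $\rho_{\ell+1}\ge0$ that is at most $\rho_\ell(1-\sin(\alpha+\sigma/2))$ and within $N^{-C}$ of it. This preserves the stated range. Computing shifts and rational coefficients to $O(\log N)$ bits changes only the constants in the error terms. The sum telescopes to
$$
H(v)=y-\rho_L+O(2^LN^{-C}).
$$

Given the earlier levels, $\alpha$ is uniform on a grid of $Q$ angles. The function $\sqrt{1-\sin s}$ is Lipschitz and has mean $2\sqrt2/\pi<.91$ over a period. For large $N$, it follows that $\mathbb E\sqrt{\rho_L}\le.91^L$. Markov's inequality gives
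$$
\Pr\{\rho_L>N^{-b-1}\}\le N^{(b+1)/2}\,(.91)^L.
$$
First choose $L=\Theta(\log N)$ to make this at most $m^{-2}$. Then choose $C$ so that $2^LN^{-C}\le N^{-b-1}$. With probability at least $1-1/m$, every outcome is within $o(D^{-b})$ of its label and rounds to that label.

Each shift depends only on the label and earlier levels. If $c$ is uniform, then $\widetilde c$ is uniform for every shift. The arguments of Sections B.2 and B.3 therefore apply, with uniform values in place of null lists. This proves part 2.

### C.3 Sparse noisy parity

Noise would violate (S1). We let the secret silence every noisy equation. Put $w_j=1$ if no noisy sample has last index $j$, and $w_j=0$ otherwise. The secret has the $4N$ coordinates
$$
p_{j,s}=\mathbf 1\{x_j=s\},\qquad q_{j,s}=w_j\mathbf 1\{x_j=s\},\qquad s\in\{0,1\}.
$$
For a sample with indices $(a,b,j)$ and value $c$, define the quadratic
$$
F^z=p_{a,1}(q_{j,0}+q_{j,1})-\sum_{s,t\in\{0,1\}}(c\oplus z\oplus s\oplus t)\,p_{b,s}q_{j,t}.
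$$
If $w_j=1$, this sample is noiseless. In all cases,
$$
F^z(u)=w_j\bigl(x_a-(x_a\oplus z)\bigr)=w_jz(2x_a-1).
$$
This gives (S1). The bit $x_a$ is uniform and independent of all indices and errors, so the two signs are equally likely. With $\eta=N^{-1/3}$ and $m\le N^{4/3-\varepsilon/2}$,
$$
\Pr\{w_j=0\}\le\eta+m\eta/N\le2N^{-\varepsilon/2}.
$$
Thus (S2) holds for a large constant $R$. The coefficients use only the public sample, and flipping $c$ swaps the pair. LPN gives (S3), and Theorem 3.2 proves part 3. ∎

## D Proof of the unconditional properties

### D.1 Bounded independence

Suppose $r$ tuples cover at most $Kr/2$ indices. Then at least $Kr/2$ of their positions repeat an earlier index. For fixed tuples, this has probability at most $2^{Kr}(Kr/(N-K))^{Kr/2}$. A union bound over all sets of $r\le t$ tuples gives
$$
\sum_{r=1}^t\bigl(C_KN^{-\varepsilon}r^{K/2-1}\bigr)^r=o(1).
$$
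Assume from now on that every set of $1\le r\le t$ tuples covers more than $Kr/2$ indices.

In each such set, some index occurs exactly once. The corresponding product is uniform given all other symbols. Remove that tuple and repeat. This proves part 1.

The same event has two further consequences. No two tuples have the same index set. Also,
$$
\text{a nonempty index set }V\text{ with }|V|\le t\text{ contains fewer than }2|V|/K\text{ tuples}.\tag{2}
$$

### D.2 Modular sums

Call a tuple *active* if its function $\lambda_i$ is nonconstant. If at most $t$ tuples are active, part 1 gives equality of the two expectations. Otherwise, the expectation for uniform inputs is $e^{-\Omega(t)}$ in absolute value. We prove the same bound for the group products.

**Finding disjoint remainders.** Put $s=\lfloor t/(3K)^K\rfloor$ and $s_a=(3K)^{K-a}s$. Start with $U=\varnothing$ and run stages $a=K,\ldots,1$. At stage $a$, we maintain that $|U|\le s_a/2$ and that every active tuple has at most $a$ indices outside $U$. Call those indices its *remainder*.

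Take a maximal disjoint family of remainders of size $a$. If it has at least $s_a$ members, stop and retain $s_a$ of them. Otherwise add its indices to $U$, which establishes both invariants for stage $a-1$. The process must stop. If it did not, all active tuples would lie in a set of at most $t/2$ indices, contrary to (2).

Let $V$ be the union of $U$ and the retained remainders. By (2), it contains fewer than $(2a+1)s_a/K\le3s_a$ tuples. If $a<K$, this count is below $(2-1/K)s_a$. At least $s_a/K$ retained remainders therefore belong to exactly one active tuple, their *owner*. If $a=K$, all of them do.

For each active tuple inside $V$ that meets two or more retained remainders, join two of those remainders by an edge. This graph has at most $3s_a$ edges. By Turán's theorem, the uniquely owned remainders contain an independent set $\mathcal J$ of size $\Omega_K(t)$.

An active tuple with $a$ indices in $\bigcup\mathcal J$ lies inside $V$ and meets only remainders in $\mathcal J$. Independence forces it to meet just one, so it is an owner. Every other active tuple has fewer than $a$ indices in $\bigcup\mathcal J$.

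**Removing the other tuples.** Condition on all symbols outside $\bigcup\mathcal J$. Split the remaining symbols into $a$ groups, each containing one symbol from every remainder. Every active tuple that is not an owner misses some group.

Apply Cauchy–Schwarz once to each group. This removes all factors that miss a group. The $2^a$-th power of the absolute conditional expectation is then at most
$$
\prod_{i\text{ an owner}}\Bigl|\,\mathbb E\,
\omega^{\lambda_i\left(h_0(g_1-g_1')h_1\cdots(g_a-g_a')h_a\right)}\Bigr|.\tag{3}
$$
Here the $g_l,g_l'$ are independent uniform group elements. The $h_l$ are products of the conditioned symbols in tuple $i$, and $\lambda_i$ is extended linearly to the group ring $\mathbb Z[A_5]$.

Let $\mathfrak I$ be the ideal spanned by the differences $g-g'$. The arguments of $\lambda_i$ in (3) span $\mathfrak I^a$. The quotient $\mathfrak I/\mathfrak I^2$ is isomorphic to the abelianization of the group, which is trivial for $A_5$. Hence $\mathfrak I^a=\mathfrak I$.

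Since $\lambda_i$ is nonconstant, the exponent in (3) is nonzero for some choice. It is zero whenever $g_1=g_1'$. There are at most $60^{2K}$ choices, so each factor is at most $1-c_{K,M}$ for a positive constant $c_{K,M}$. The product is $e^{-\Omega(t)}$, which proves part 2.

### D.3 Absence of low-degree relations

Extend the field to its algebraic closure. Choose $p\in\{3,5\}$ different from its characteristic, and let $h\in A_5$ have order $p$. Suppose $\phi$ vanishes on the fiber over $c$. We show that it vanishes on the fiber over $h^{-1}c$.

Take $g$ in the latter fiber. Put $P_0=1$ and $P_l=g_1\cdots g_l$. For $a\in\mathbb Z_p^K$, define
$$
g_l(a)=P_{l-1}^{-1}h^{a_l}P_l.
$$
Then $g(0)=g$, and the product of the $g_l(a)$ is $h^{\sum_la_l-1}c$. Thus $\psi(a)=\phi(g(a))$ vanishes whenever $\sum_la_l=1$.

The function $\psi$ is a combination of characters, each supported on fewer than $K/2$ coordinates. The quotient of two such characters is supported on fewer than $K$ coordinates. Every nontrivial character that is constant on $\{\sum_la_l=0\}$ has full support. Our characters therefore remain distinct on this subgroup, and they are linearly independent on each of its cosets. Hence $\psi=0$ and $\phi(g)=0$.

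Elements of order $p$ generate $A_5$. Repeating the argument reaches every fiber. ∎

## E Proofs of the applications

### E.1 Ridge regret

We use the Schur elimination of Li (2026). Write $X=[A,z]$, where $z$ contains the hidden values, and put $B=A^\top A+I$. The regret of $\beta=0$ is
$$
y^\top AB^{-1}A^\top y+
\frac{(z^\top y-z^\top AB^{-1}A^\top y)^2}{1+z^\top(I+AA^\top)^{-1}z}.\tag{4}
$$
This is a ratio of quadratics with positive denominator. Proposition 2.1(3) gives the upper bound.

For the lower bound, start from a hard quadratic family with binary state. Append a coordinate equal to one, and then append the complement of every coordinate. Each task can now be written as $H=v_I^\top Mv_I$, with $M$ rational and symmetric. Choose $I$ to be a union of complementary pairs and pad it to a common size $q=O(\log D)$. Then $\|v_I\|^2=q/2$.

Choose a common inverse-polynomial rational $\tau>0$ with $\tau\|M\|\le1/4$. The matrix $(\tfrac12I+\tau M)^{-1}-I$ is rational and positive definite. It equals $A_0A_0^\top$ for an efficiently computable rational $A_0$. To see this, take an $LDL^\top$ factorization and write each positive pivot as $ab/b^2$. Every power of two in the binary expansion of $ab$ is one square or a sum of two squares.

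Use the audit
$$
X=\begin{pmatrix}A_0&v_I\\0&1\end{pmatrix},\qquad y=(0,\ldots,0,1)^\top,
$$
whose last row is an observed anchor. By (4), its regret is
$$
\frac1{2+q/4+\tau H(v)}.
$$
The values for $H=0$ and $H=1$ are known and differ by an inverse polynomial. Source outcomes convert exactly into regrets. A regret prediction with error below half this gap determines $H_*(v)$. Theorem 4.1 completes the proof. ∎

### E.2 Narrow networks

Append a coordinate equal to one, and let $d$ be the resulting state dimension. After padding, each hard task has the form
$$
H(v)=\sum_{r=1}^s\gamma_r\prod_{l=1}^kv_{j(r,l)},\qquad s=O(\log d).
$$
Encode it by an input $\xi$ with $sk$ blocks in $\mathbb R^d$. Put $\xi_{r,1}=\gamma_re_{j(r,1)}$ and $\xi_{r,l}=e_{j(r,l)}$ for $l>1$. Polarization gives
$$
H(v)=\frac1{2^kk!}\sum_{r=1}^s\ \sum_{\sigma\in\{\pm1\}^k}
\sigma_1\cdots\sigma_k\Bigl(\sum_{l=1}^k\sigma_l\langle v,\xi_{r,l}\rangle\Bigr)^k.
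$$
This is one network for all tasks. It has $2^ks$ neurons, weights in $\{-1,0,1\}$, and input dimension $O(d\log d)$. Theorem 4.1, applied with $\varepsilon/2$, absorbs the logarithm. ∎

### E.3 Calibrated loss

Constant predictors show that $\mathbb EY_*=1/2+o(1)$. Clipping an output $U$ to $[0,1]$ cannot increase either loss. Predicting one with probability $U$ is efficient, so
$$
\mathbb E[UY_*]\le\tfrac12\mathbb EU+o(1).
$$
The expected pinball loss is
$$
.95\,\mathbb EY_*+.05\,\mathbb EU-\mathbb E[UY_*]\ge.475-.45\,\mathbb EU-o(1)\ge.025-o(1).
$$
The squared loss is at least $\mathbb E[U^2-U]+1/2-o(1)\ge1/4-o(1)$. ∎

## F Proof for an independent Gaussian state

Put $z=(1,v^\top)^\top$ and $M=\mathbb E_\pi T^2+I/(D+1)$. Then $H=\mu+\langle T,zz^\top-I\rangle+r$. Since $\|T\|_F^2\le1/2$, we have $\operatorname{tr}M\le3/2$. By Markov's inequality, with probability at least $1-\delta$ the matrix $zz^\top$ belongs to
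$$
\mathcal X=\{X\succeq0:\langle M,X\rangle\le2/\delta\}.
$$

Minimize the empirical absolute loss of $\mu+\langle T,X-I\rangle$ over $\mathcal X$. Symmetrization and contraction bound the expected excess loss by
$$
\frac4{\delta n}\,\mathbb E\Bigl\|\sum_i\epsilon_i\widetilde T_i\Bigr\|,
\qquad \widetilde T=M^{-1/2}TM^{-1/2},
$$
where the $\epsilon_i$ are independent fair signs.

From $M^{-1}\preceq(D+1)I$, we obtain $\|\widetilde T\|\le D+1$ and $\mathbb E\widetilde T^2\preceq(D+1)I$. For independent centered symmetric $d\times d$ matrices of norm at most $b$ and total variance at most $\nu I$, the matrix Bernstein inequality bounds the expected norm of the sum by $\sqrt{2\nu\log(2d)}+b\log(2d)/3$ (Tropp, 2015, Theorem 6.1.1). Here $d=b=D+1$ and $\nu=n(D+1)$. For $n\ge D\log D$, the excess loss is $O(\delta^{-1}\sqrt{D\log D/n})$. The feasible point $zz^\top$ has loss $\mathbb E_\pi|r(v)|$, which proves the claim. ∎
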